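# Exact Asymptotic Minimax Risk for Mildly Ill-Posed Conditional Moment Models With Possibly Nonsmooth Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Pouzo (2008, 2012) showed that the unknown function in a nonlinear conditional moment model can be estimated at the minimax rate of nonparametric mean instrumental variables (IV) regression. We determine the constant in front of that rate in the mildly ill-posed case. Up to a term of smaller order than the squared rate, the local minimax mean squared error equals that of a linear Gaussian inverse problem with a known, optimally weighted operator. It is attained by an estimator that knows neither the operator nor the residual variance.

The parameter space may be any known closed convex set with a polynomial approximation rate. We assume identification, a two-sided link condition, a linearization error of higher order, and a sufficiently accurate instrument basis. The residuals must have exponential tails and bounded, mean-square Hölder increments. Smoothness plus degree of ill-posedness must exceed half the dimension.

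At interior points of Sobolev ellipsoids we prove a version of Pinsker's theorem that does not require a diagonal operator. The results apply to quantile IV regression with regular densities when smoothness exceeds the degree of ill-posedness. For a convolution design we obtain the constant in closed form.

KEYWORDS: Nonsmooth residuals, nonlinear ill-posed inverse, unknown operator, local asymptotic minimax risk, Pinsker constant, nonparametric quantile IV regression.

JEL Classification: C13, C14, C26.

## 1 Introduction

Let $Z=(Y,X)$ collect endogenous variables $Y$ and instruments $X$, and consider the model

$$E[\rho(Z,h_0)\mid X]=0. \tag{1.1}$$

The residual $\rho$ is known and takes values in $\mathbb R^{d_\rho}$. It may be nonlinear and discontinuous in the unknown function $h_0$. The law of $Z$ is unknown, and so is the map $h\mapsto m_h(X)\equiv E[\rho(Z,h)\mid X]$ that has to be inverted. The leading examples are nonparametric mean IV regression (NPIV),

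$$E[h_0(Y_2)-Y_1\mid X]=0, \tag{1.2}$$

and nonparametric quantile IV regression (NPQIV),

$$E[1\{Y_1\le h_0(Y_2)\}-\tau\mid X]=0,\qquad \tau\in(0,1). \tag{1.3}$$

Chen and Pouzo (hereafter CP, 2008, 2012) derived convergence rates for penalized sieve minimum distance estimators of (1.1). Let $\gamma$ be the smoothness of $h_0$ and $a$ the degree of ill-posedness, each divided by the dimension of the argument of $h_0$. In the mildly ill-posed case, Theorems 4.2–4.3 and Corollaries 5.1–5.3 of CP (2008) give

$$\|\hat h-h_0\|_s=O_P(\epsilon_n),\qquad \epsilon_n=n^{-\gamma/(2\gamma+2a+1)}, \tag{1.4}$$

in a Hilbert norm $\|\cdot\|_s$. The exponent is optimal. See Hall and Horowitz (2005) and Chen and Reiss (2011) for NPIV, and Horowitz and Lee (2007) for NPQIV.

Later work has treated other norms (Chen and Christensen, 2018), data-driven tuning (Dunker, 2021; Chen, Christensen and Kankanala, 2025; Tan and Syrgkanis, 2026), and kernel or neural network estimators (Meunier et al., 2024; Kim et al., 2025). The optimality statements in these papers concern rates. Gagliardini and Scaillet (2012) give the limit distribution of a Tikhonov estimator for NPQIV, which describes that estimator but does not bound the risk of others.

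Sharp constants are available in neighboring problems. Chamberlain (1987) and Ai and Chen (2003, 2012) give efficiency bounds for finite dimensional parameters. For an entire function, Pinsker (1980) and Cavalier and Tsybakov (2002) treat Gaussian models with a known diagonal operator. Nussbaum (1985), Golubev and Nussbaum (1990) and Efromovich (1996) treat regression without endogeneity. We know of no published result of this kind for the function $h_0$ in (1.1).

In this paper we first sharpen (1.4) to an exact statement. Let $T$ be the derivative of $m_h$ at $h_0$, and let $\Sigma(X)$ be the conditional variance of the residual. Under the assumptions of Section 3, the local minimax mean squared error in (1.1) is

$$R_n+o(\epsilon_n^2),$$

where $R_n$ is the minimax risk for recovering $h$ from $\Sigma^{-1/2}T(h-h_0)$ observed in Gaussian white noise of level $n^{-1/2}$. One estimator, which uses neither $T$ nor $\Sigma$, attains this value. Thus nonlinearity, nonsmoothness and ignorance of the operator have no first-order cost.

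Secondly, we evaluate $R_n$ for ellipsoids and, when the operator is diagonal, for hyperrectangles. With endogenous regressors there is no reason for the operator to be diagonal in the basis that defines smoothness. For ellipsoids we show that the link condition alone makes $R_n$ asymptotically equal to the value of a convex program.

The usual way to transfer a sharp constant is to approximate the experiment by a Gaussian one in total variation, as in Brown and Low (1996). That calls for errors of order $o(n^{-1/2})$ in the moments. In NPQIV the linearization error alone can be of order $\epsilon_n^2$, which is too large when $\gamma\le a+1/2$. Our main tool, Lemma 3.1, tolerates errors of order $o(\sqrt{k_n/n})$, where $k_n$ is the effective dimension. It turns a Gaussian procedure that succeeds with probability only $e^{-o(k_n)}$ into one that succeeds with high probability and withstands such errors. We use it for both the upper and the lower bound.

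The proof of the lemma adapts two older devices. One is the passage from a decoder to a short list by blowing up a set (Ahlswede, Gács and Körner, 1976). The other is the splitting of one Gaussian observation into two independent ones (Nemirovski, 2000).

Our conclusion is sharper than that of CP, and some of our assumptions are stronger. We need a linearization error of higher order and lighter tails, and we do not treat severely ill-posed problems. As in CP, the tuning depends on $\gamma$ and $a$. Our estimator establishes attainability and is not designed for fast computation.

Section 2 defines the estimator, and Section 3 states the main theorem. Section 4 evaluates the constants, Section 5 treats (1.2) and (1.3), and Section 6 concludes. The proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\rho_h=\rho(Z,h)$. The reference law of $Z$ is $P_0$. Expectations of functions of $Z$ are under $P_0$ unless a subscript says otherwise, and $\|\cdot\|_2$ is the $L^2(P_0)$ norm. The space of square integrable $\mathbb R^{d_\rho}$-valued functions of $X$ is $L^2_X$. The letters $\xi$ and $w$ denote standard normal vectors, and $x_n\sim y_n$ means $x_n/y_n\to1$.

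## 2 A Three-Step Estimator

Let $(\mathbf H,\|\cdot\|_s)$ be a Hilbert space with orthonormal basis $\{q_j\}$. Write $u_j=\langle u,q_j\rangle$, and let $\Pi_K$ be the projection on the first $K$ basis elements. Put

$$\|u\|_{(b)}^2=\sum_j j^{2b}u_j^2,\qquad \|u\|_w=\|u\|_{(-a)}.$$

The parameter space is a bounded set $\mathcal H\subset\mathbf H$, and $Z_1,\dots,Z_n$ is a random sample. Define

$$k_n=n^{1/(2\gamma+2a+1)},\qquad \epsilon_n=k_n^{-\gamma},\qquad \delta_n=\sqrt{k_n/n}=k_n^{-\gamma-a},\qquad r_n=\frac{\delta_n}{\log\log n}.$$

Let $p=p^J(X)$ be a $J\times d_\rho$ matrix of known instrument functions, with $J\asymp k_n\log n$. As a sieve we take a finite set $\mathcal H_n\subset\mathcal H$ such that every $h\in\mathcal H$ has a neighbor $h^{(n)}\in\mathcal H_n$ with $\|\Pi_J(h-h^{(n)})\|_s\le1/n$. By a volume argument we can and do require $\log\#\mathcal H_n=O(J\log n)$.

Split the sample into parts $I_1$ and $I_2$ of sizes $n_1=\lfloor n/\log n\rfloor$ and $n_2=n-n_1$. Let $\hat g_l(h)$ be the average of $p\rho_h$ over $I_l$.

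*Step 1: sieve minimum distance.* Let $\tilde h$ minimize $|\hat g_1(h)|$ over $\mathcal H_n$, and set

$$\mathcal N=\{h\in\mathcal H_n:\|h-\tilde h\|_w\le\delta_n\log^4n\}.$$

*Step 2: weighting.* Let $\hat V$ be the average of $p\rho_{\tilde h}\rho_{\tilde h}'p'$ over $I_1$, replaced by the identity if it is singular. This is the usual weighting for a growing set of instruments (Donald, Imbens and Newey, 2003). Put

$$\hat\theta(h)=\hat V^{-1/2}\{\hat g_1(h)-\hat g_1(\tilde h)\}\quad(h\in\mathcal N),\qquad \hat y=-\hat V^{-1/2}\hat g_2(\tilde h),$$

and round each $\hat\theta(h)$ to the grid $n^{-2}\mathbb Z^J$.

*Step 3: a robust minimax rule.* Among Borel maps $\phi$ from $\mathbb R^J$ to the convex hull of $\mathcal N$, let $\hat\phi$ minimize

$$\hat{\mathcal R}(\phi)=\max_{h\in\mathcal N}E_\xi\sup_{|e|\le r_n}\big\|\phi\big(\hat\theta(h)+n_2^{-1/2}\xi+e\big)-h\big\|_s^2 \tag{2.1}$$

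to within $n^{-2}$. The estimator is $\hat h_n=\hat\phi(\hat y)$.

**Remark 2.1.** *The procedure does not differentiate or smooth $\rho$. The supremum in (2.1) is universally measurable. The pair $(\mathcal N,\hat\theta)$ takes countably many values, so fixing one rule for each value makes $\hat h_n$ measurable.*

## 3 Exact Minimax Risk

In the following assumptions, $C<\infty$ and $\kappa>0$ are constants that need not be known.

**ASSUMPTION 3.1.** *(i) $\gamma>0$, $a\ge0$ and $\gamma+a>1/2$. The set $\mathcal H$ is closed and convex, and $\sum_{j\ge l}h_j^2\le Cl^{-2\gamma}$ for all $h\in\mathcal H$ and $l\ge1$. (ii) The map $h\mapsto m_h$ is continuous from $\mathcal H$ to $L^2_X$, and $h_0\in\mathcal H$ is its only zero.*

**ASSUMPTION 3.2.** *There is a linear operator $T:\mathbf H\to L^2_X$ such that: (i) $C^{-1}\|u\|_w\le\|Tu\|_2\le C\|u\|_w$ for all $u\in\mathbf H$; (ii) $\|m_h-T(h-h_0)\|_2\le C\|h-h_0\|_w^{1+\kappa}$ for all $h\in\mathcal H$.*

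**ASSUMPTION 3.3.** *(i) For all $h\in\mathcal H$, $|\rho_h-\rho_{h_0}|\le C$ and $E[|\rho_h-\rho_{h_0}|^2\mid X]\le C\|h-h_0\|_s^\kappa$. (ii) $E[\exp(|\rho_{h_0}|/C)\mid X]\le C$, and the eigenvalues of $\Sigma(X)\equiv E[\rho_{h_0}\rho_{h_0}'\mid X]$ are at least $1/C$.*

**ASSUMPTION 3.4.** *(i) $|p^J(X)|^2\le CJ$, and the eigenvalues of $E[pp']$ lie in $[1/C,C]$. (ii) The error $d_J(f)\equiv\inf_{v\in\mathbb R^J}\|f-p'v\|_2$ tends to zero for each $f\in L^2_X$, and $d_J(\Sigma^{-1}T(h-h_0))\le CJ^{-\gamma-a}$ for all $h\in\mathcal H$.*

Assumptions 3.1(i) and 3.2(i) correspond to Assumptions 5.3 and 5.4 of CP (2008). Assumption 3.4 corresponds to their Assumptions 3.9 and 3.10(ii), applied to the optimal instruments. The restriction $\gamma+a>1/2$ gives $J^2=o(n)$, which CP also impose for instrument bases other than splines. Assumption 3.3(i) allows indicator residuals. Assumption 3.2(ii) strengthens their curvature condition 4.1(ii), and Section 5 verifies it for (1.2) and (1.3).

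Fix any $M\ge5$, and define

$$\Theta(t)=\{h\in\mathcal H:\|h-h_0\|_w\le t\},\qquad t_n=\delta_n\log^Mn.$$

The local model $\mathcal P_n$ consists of all pairs $(P,h)$ such that $P$ has a density with respect to $P_0$ and

$$h\in\Theta(t_n),\qquad E_P[\rho_h\mid X]=0,\qquad \frac{dP}{dP_0}\le2,\qquad \Big\|\frac{dP}{dP_0}-1\Big\|_2\le t_n\log n.$$

It contains $(P_0,h_0)$, and it lets the whole law of $Z$ vary.

Put $G=\Sigma^{-1/2}T$, and let $\mathbb W$ be Gaussian white noise on $L^2_X$. The benchmark experiment is

$$\mathbb Y=G(h-h_0)+\sigma\mathbb W, \tag{3.1}$$

with $G$ and $h_0$ known. Define

$$R(\sigma,t)=\inf_\phi\sup_{h\in\Theta(t)}E\|\phi(\mathbb Y)-h\|_s^2,\qquad R_n=R(n^{-1/2},t_n).$$

**THEOREM 3.1.** *Let Assumptions 3.1–3.4 hold. Then $R_n=O(\epsilon_n^2)$, and:*

*(1) With the infimum taken over all estimators, including those that use knowledge of $P_0$,*

$$\inf_{\bar h}\sup_{(P,h)\in\mathcal P_n}E_P\|\bar h-h\|_s^2\ \ge\ R_n-o(\epsilon_n^2).$$

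*(2) The estimator of Section 2, which depends on neither $P_0$ nor $M$, satisfies*

$$\sup_{(P,h)\in\mathcal P_n}E_P\|\hat h_n-h\|_s^2\ \le\ R_n+o(\epsilon_n^2).$$

Whenever $R_n\asymp\epsilon_n^2$, as in all the cases of Section 4, the ratio of the maximal risk of $\hat h_n$ to the minimax risk tends to one. The estimator can also adapt to the radius and shape of the parameter space within a countable family.

**COROLLARY 3.1.** *Let Assumptions 3.1–3.4 hold, and let $\mathcal H^1,\mathcal H^2,\dots$ be closed convex subsets of $\mathcal H$. There is one estimator, not depending on $P_0$, that satisfies Theorem 3.1(2) for every fixed $i$ with $h_0\in\mathcal H^i$, when $\mathcal P_n$ and $R_n$ are defined with $\mathcal H^i$ in place of $\mathcal H$.*

These results rest on the next lemma. Put

$$V=E[p\Sigma p'],\qquad \theta(h)=V^{-1/2}E[p\,T(h-h_0)]\in\mathbb R^J.$$

**LEMMA 3.1.** *(Amplification) Let Assumptions 3.1–3.4 hold and let $n$ be large. Let $\sigma>0$, $\alpha\in(0,1]$ and $\nu\ge1$ be such that $r\equiv\sigma\sqrt\nu\in[r_n,\alpha^2]$. For every randomized rule $\phi:\mathbb R^J\to\mathbf H$ there is a nonrandomized rule $\phi^*:\mathbb R^J\to\mathcal H$ with the following property. If $h\in\mathcal H$ and $b\ge0$ satisfy*

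$$\Pr\Big(\big\|\phi\big(\theta(h)+\sigma\sqrt{1+2\alpha^2}\,\xi\big)-h\big\|_s\le b\Big)\ge e^{-\nu},$$

*then*

$$E\sup_{|e|\le r}\|\phi^*(\theta(h)+\sigma\xi+e)-h\|_s^2\le\big\{b+C'(r/\alpha^2)^{\gamma/(\gamma+a)}\big\}^2+C'e^{-\nu}.$$

*The constant $C'$ depends only on the constants in the assumptions.*

If $\sigma\asymp n^{-1/2}$, $\nu=o(k_n)$ and $\alpha\to0$ slowly enough, the term added to $b$ is $o(\epsilon_n)$.

## 4 Optimal Constants

### 4.1 Ellipsoids

**ASSUMPTION 4.1.** *$\mathcal H=\{h:\|h\|_{(\gamma)}\le L\}$, and $L_0^2\equiv L^2-\|h_0\|_{(\gamma)}^2>0$.*

**THEOREM 4.1.** *Let Assumptions 3.1–3.4 and 4.1 hold. Then $R_n\sim R_n^{\rm lin}\asymp\epsilon_n^2$, where*

$$R_n^{\rm lin}=\inf_B\Big\{\sup_{\|u\|_{(\gamma)}\le L_0}\|u-BGu\|_s^2+\frac1n\|B\|_{HS}^2\Big\}$$

*and $B$ ranges over Hilbert–Schmidt operators from $L^2_X$ to $\mathbf H$.*

When the functions $Gq_j$ are orthogonal, this is a local form of the theorem of Pinsker (1980). For general operators, the proof starts from the known duality between linear minimax rules and Gaussian priors (Pilz, 1986). Juditsky and Nemirovski (2018) use that duality to prove near-optimality of linear rules. Here the link condition lets us remove the large eigenvalues of the least favorable prior at negligible cost.

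To obtain a closed form, define

$$v_j=\sup_{u\ne0}\frac{u_j^2}{\|Gu\|_2^2}.$$

This has the form of the semiparametric variance bound for the $j$th coefficient (Ai and Chen, 2012). Let $v_j(l)\le v_j$ be the same supremum over the span of $\{q_i:|i-j|\le l\}$.

**ASSUMPTION 4.2.** *For some $v\in(0,\infty)$, $j^{-2a}v_j\to v$ and $\lim_{l\to\infty}\liminf_{j\to\infty}j^{-2a}v_j(l)=v$.*

The second requirement says that knowing distant coefficients gives little help in estimating $h_j$.

**COROLLARY 4.1.** *Let Assumptions 3.1–3.4, 4.1 and 4.2 hold, and put $D=2\gamma+2a+1$. Then*

$$R_n\sim\frac{(DL_0^2)^{(2a+1)/D}}{2a+1}\left(\frac{\gamma v}{(\gamma+2a+1)\,n}\right)^{2\gamma/D}. \tag{4.1}$$

### 4.2 Hyperrectangles

Let $\Psi(t)$ be the minimax squared error for estimating $\mu\in[-t,t]$ from one $N(\mu,1)$ observation.

**COROLLARY 4.2.** *Let Assumptions 3.1–3.4 hold with $\mathcal H=\{h:|h_j|\le Lj^{-\gamma-1/2}\text{ for all }j\}$ and $L>0$. Suppose that the $Gq_j$ are orthogonal and that $j^{2a}\|Gq_j\|_2^2\to1/v$. Then*

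$$R_n\sim\epsilon_n^2\int_0^\infty vx^{2a}\,\Psi\big(Lv^{-1/2}x^{-\gamma-a-1/2}\big)\,dx.$$

The Gaussian calculation here follows Donoho, Liu and MacGibbon (1990). The optimal Gaussian rule is nonlinear, and Theorem 3.1 shows that its risk is still attainable in (1.1).

## 5 Applications

Let $Y_2\in[0,1]^d$, $\mathbf H=L^2([0,1]^d)$ and $U=Y_1-h_0(Y_2)$. For NPIV set $Tu=E[u(Y_2)\mid X]$. For NPQIV set $Tu=E[f_{U|Y_2,X}(0)u(Y_2)\mid X]$, and note that $\Sigma=\tau(1-\tau)$.

### 5.1 Mean and quantile IV regression

**CONDITION 5.1.** *(i) The conditional density of $Y_2$ given $X$ is bounded. (ii) $h_0$ is the only solution of the moment restriction in $\mathcal H$.*

**CONDITION 5.2.** *The density $f_{U|Y_2,X}(\cdot)$ is bounded and Lipschitz, uniformly in $(Y_2,X)$.*

**PROPOSITION 5.1.** *Let Condition 5.1 and Assumptions 3.1(i), 3.2(i) and 3.4 hold. Then Assumptions 3.1–3.4 hold, and Theorem 3.1 applies, in each of the following cases:*

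*(1) model (1.2), if $\mathcal H$ is bounded in the sup norm and Assumption 3.3(ii) holds;*

*(2) model (1.3), if Condition 5.2 holds and $\gamma>a$.*

Using smoothness to control the nonlinearity of NPQIV goes back to Horowitz and Lee (2007) and Chen, Chernozhukov, Lee and Newey (2014). Part (2) includes the range $a<\gamma<a+1/2$, in which $\epsilon_n$ is slower than $n^{-1/4}$.

### 5.2 A closed form for quantile IV regression

Let $d=1$, and let $\{q_j\}$ be the real trigonometric basis, so that $q_j$ has frequency $\lfloor j/2\rfloor$. Use the same basis for the instruments.

**CONDITION 5.3.** *(i) $X$ is uniform on $[0,1]$, and $Y_2=X+\zeta$ modulo one, where $\zeta$ is independent of $X$ and has a bounded density on $[0,1]$. (ii) The numbers $\mu_j=|E\exp(2\pi\mathrm i\lfloor j/2\rfloor\zeta)|$ are positive, and $j^a\mu_j\to\mu\in(0,\infty)$ with $a>1/2$. (iii) $f_{U|Y_2,X}(0)=f(Y_2)$ for a positive, periodic $C^\infty$ function $f$.*

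For example, the density $2x$ on $[0,1]$ for $\zeta$ gives $a=1$ and $\mu=2/\pi$. The estimator is not told the law of $\zeta$, the function $f$, or that the design has this form.

**PROPOSITION 5.2.** *In model (1.3), let Conditions 5.1(ii), 5.2 and 5.3 and Assumption 4.1 hold, with $\gamma>a$. Then the minimax risk over $\mathcal P_n$ and the maximal risk of $\hat h_n$ over $\mathcal P_n$ are both asymptotic to (4.1), with*

$$v=\frac{\tau(1-\tau)}{\mu^2}\int_0^1\frac{dy}{f(y)^2}.$$

## 6 Conclusion

Under Assumptions 3.1–3.4, a nonlinear and nonsmooth conditional moment model has the same local minimax risk, up to $o(\epsilon_n^2)$, as its optimally weighted Gaussian linearization. This gives an efficiency bound for the unknown function itself, against which rate-optimal estimators can be compared. We leave open sharp adaptation to $\gamma$ and $a$, computationally simple efficient estimators, and the severely ill-posed case.

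## A Preliminaries and Amplification

In the appendices $n$ is large. Constants $C$ may change from line to line. All constants and order symbols are uniform over $(P,h)\in\mathcal P_n$.

We write $x_n\ll y_n$ if $x_n=O(n^{-c}y_n)$ for some $c>0$, so this relation absorbs logarithmic factors. Since $\gamma+a>1/2$, we have $J^2\ll n$ and $\sqrt J\delta_n\ll1$. Put $\alpha_n=(\log\log n)^{-1/4}$, so that $r_n/\alpha_n^2=o(\delta_n)$.

For $h,h'\in\mathcal H$ and every $K$ we have $\|h-h'\|_s\le K^a\|h-h'\|_w+CK^{-\gamma}$. Hence

$$\|h-h'\|_s\le C\|h-h'\|_w^{\gamma/(\gamma+a)}. \tag{A.1}$$

By Assumption 3.2(i), the map $Gu\mapsto\Pi_Ku$ extends to an operator $B_K$ from $L^2_X$ to the range of $\Pi_K$ with

$$B_KG=\Pi_K,\qquad\|B_K\|\le CK^a. \tag{A.2}$$

The rule $\Pi_Kh_0+B_K\mathbb Y$ has risk at most $C(\sigma^2K^{2a+1}+K^{-2\gamma})$. Taking $K=\lceil k_n\rceil$ gives $R_n=O(\epsilon_n^2)$.

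The function $R$ is nondecreasing in each argument. For $b\ge1$, convexity gives $\Theta(bt)-h_0\subset b\{\Theta(t)-h_0\}$. Rescaling (3.1) then gives

$$R(b\sigma,bt)\le b^2R(\sigma,t). \tag{A.3}$$

The eigenvalues of $V$ are bounded and bounded away from zero. The map $\mathcal Uv=\Sigma^{1/2}p'V^{-1/2}v$ is an isometry from $\mathbb R^J$ into $L^2_X$, and $\theta(h)=\mathcal U^*G(h-h_0)$. By Assumption 3.4(ii),

$$\sup_{h\in\mathcal H}\|G(h-h_0)-\mathcal U\theta(h)\|_2\le CJ^{-\gamma-a}=o(r_n). \tag{A.4}$$

Consequently, for $h,h'\in\mathcal H$,

$$|\theta(h)-\theta(h')|\le C\|h-h'\|_w,\qquad\|h-h'\|_w\le C\{|\theta(h)-\theta(h')|+r_n\}. \tag{A.5}$$

We use three facts about Gaussian laws.

**(G1)** If $0\le F\le1$, then $\{EF(\xi+v)\}^2\le e^{|v|^2}EF(\xi)$. This is the Cauchy–Schwarz inequality applied to the likelihood ratio. It also holds for shifts of white noise, with the $L^2$ norm of the shift.

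**(G2)** (Maurey, 1991) For every Borel set $A$ and $t>0$,
$$\Pr(\xi\in A)\,\Pr(\operatorname{dist}(\xi,A)\ge t)\le e^{-t^2/4}.$$

**(G3)** (Zhai, 2018, Theorem 1.1) Let $s_1,\dots,s_n$ be i.i.d. centered vectors in $\mathbb R^J$ with $|s_i|\le b$. The quadratic Wasserstein distance between $n^{-1/2}\sum_is_i$ and the centered normal law with the same covariance is at most $5\sqrt J\,b(1+\log n)/\sqrt n$.

PROOF OF LEMMA 3.1: Put $K=\lceil(r/\alpha^2)^{-1/(\gamma+a)}\rceil$ and $N=\lceil\exp(30\nu/\alpha^2)\rceil$. Given $y$, draw independent standard normal vectors $w,w_1,\dots,w_N$. Using independent randomizations of $\phi$, form

$$c_i=\Pi_K\phi\big(y+\sigma\alpha(w+w_i)\big),\qquad\check h=\Pi_Kh_0+B_K\mathcal U(y-\sigma w/\alpha).$$

Select the $c_i$ nearest to $\check h$ and project it on $\mathcal H$. Let $\phi^*(y)$ be the mean of the result over all the auxiliary randomness.

Now let $y=\theta(h)+\sigma\xi+e$ with $|e|\le r$. The vectors $x=\xi+\alpha w$ and $z=\xi-w/\alpha$ are independent. By (A.2) and (A.4),

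$$\|\check h-\Pi_Kh-\sigma B_K\mathcal Uz\|_s\le CK^ar. \tag{A.6}$$

*Step 1: the list contains a good candidate.* Define

$$\pi(x')=\Pr\big(\|\phi(\theta(h)+\sigma x'+\sigma\alpha w_1)-h\|_s\le b\big).$$

By hypothesis $E\pi(x)\ge e^{-\nu}$. Hence $A=\{\pi\ge e^{-\nu}/2\}$ satisfies $\Pr(x\in A)\ge e^{-\nu}/2$. The coordinates of $x$ have variance at most 2, so (G2) gives

$$\Pr(\operatorname{dist}(x,A)\ge4\sqrt\nu)\le2e^{-\nu}.$$

Outside this event, $x+e/\sigma$ is within $5\sqrt\nu$ of a point of $A$, for every $|e|\le r$. By (G1),

$$\pi(x+e/\sigma)\ge\tfrac14\exp(-2\nu-25\nu/\alpha^2)\ge\exp(-29\nu/\alpha^2).$$

Given such $(\xi,w)$, the probability that no $c_i$ is within $b$ of $\Pi_Kh$ is at most $\exp(-e^{\nu/\alpha^2})\le e^{-\nu}$.

*Step 2: the selection is reliable.* Call $c_i$ misleading if

$$|\langle c_i-\Pi_Kh,B_K\mathcal Uz\rangle|>16\,\|B_K\|\,\|c_i-\Pi_Kh\|_s\,\sqrt\nu/\alpha^2.$$

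Let $\pi_e(\xi)$ be the probability of this event given $\xi$. When $e=0$, $c_i$ is independent of $z$, whose coordinates have variance at most $2/\alpha^2$. Thus $E\pi_0(\xi)\le2\exp(-64\nu/\alpha^2)$.

A nonzero $e$ amounts to shifting $w_i$ by $e/(\sigma\alpha)$. Therefore (G1) gives $\pi_e(\xi)\le\exp(\nu/(2\alpha^2))\,\pi_0(\xi)^{1/2}$, and

$$E\sup_{|e|\le r}N\pi_e(\xi)\le\sqrt2\,N\exp(-31.5\,\nu/\alpha^2)\le3e^{-\nu}.$$

*Step 3: conclusion.* Suppose that the list contains a good candidate and no misleading one. By (A.6), for every $i$,

$$|\langle c_i-\Pi_Kh,\check h-\Pi_Kh\rangle|\le\Delta\|c_i-\Pi_Kh\|_s,\qquad\Delta=CK^ar/\alpha^2.$$

Let $\hat b$ be the distance from the selected candidate to $\Pi_Kh$. Comparison with the good candidate gives $\hat b^2-2\Delta\hat b\le b^2+2\Delta b$, so $\hat b\le b+2\Delta$. The distance to $h$ is then at most

$$b+2\Delta+CK^{-\gamma}\le b+C(r/\alpha^2)^{\gamma/(\gamma+a)},$$

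and projection on $\mathcal H$ does not increase it.

In the remaining cases the loss is bounded by a constant. By Steps 1 and 2, their probability given $\xi$, maximized over $e$, has expectation at most $6e^{-\nu}$. Jensen's inequality for the auxiliary randomness completes the proof. *Q.E.D.*

## B Upper Bound

Write $\rho_0=\rho_{h_0}$, and define

$$\psi=\rho_01\{|\rho_0|\le\log^2n\}-E[\rho_01\{|\rho_0|\le\log^2n\}\mid X],\qquad s=-V^{-1/2}p\psi.$$

Then $E[\psi\mid X]=0$ and $|s|\le C\sqrt J\log^2n$. Assumption 3.3(ii) gives $E[|\psi-\rho_0|^2\mid X]\le n^{-6}$. Under every $P$ in the local model, it also gives $\max_i|\psi(Z_i)-\rho_0(Z_i)|\le n^{-3}$ with probability at least $1-n^{-2}$.

Call $h'\in\mathcal H$ *near* if $\|h'-h_0\|_w\le t_n\log^2n$. By (A.1) and Assumption 3.3(i), $E[|\rho_{h'}-\rho_0|^2\mid X]\ll1$ uniformly over near $h'$.

**LEMMA B.1.** *Let $(P,h)\in\mathcal P_n$.*

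*(1) Uniformly over near $h'$, $\big|V^{-1/2}E_P[p\rho_{h'}]-\theta(h')+\theta(h)\big|\ll\delta_n$.*

*(2) Let $S$ be the average of $s$ over $n'\in[n/2,n]$ independent draws from $P$. These draws can be coupled with $\xi$ so that $E|S-\theta(h)-\xi/\sqrt{n'}|^2\ll\delta_n^2$.*

PROOF OF LEMMA B.1: Let $\ell=dP/dP_0$. Since $E_P[p\rho_h]=0$,

$$E_P[p\rho_{h'}]=E[p(m_{h'}-m_h)]+E[p(\rho_{h'}-\rho_h)(\ell-1)].$$

By Assumption 3.2(ii), the first term differs from $V^{1/2}\{\theta(h')-\theta(h)\}$ by at most $C(t_n\log^2n)^{1+\kappa}\ll\delta_n$. The inner product of the second term with a unit vector $v$ is at most $\|v'p(\rho_{h'}-\rho_h)\|_2\|\ell-1\|_2\ll\delta_n$. This proves (1).

Taking $h'=h_0$ gives $|E_Ps-\theta(h)|\ll\delta_n$. For unit $v$ we have $E(v's)^2=1+O(n^{-3})$ and

$$|E[(v's)^2(\ell-1)]|\le C\sqrt J\log^2n\,\|\ell-1\|_2\ll1.$$

Thus $|\operatorname{Var}_P(s)-I|\ll1$. By (G3), $\sqrt{n'}(S-E_Ps)$ can be coupled with $\operatorname{Var}_P(s)^{1/2}\xi$ with root mean square error $O(J\log^3n/\sqrt n)$. Replacing $\operatorname{Var}_P(s)$ by $I$ adds an error $\ll\sqrt J$. Division by $\sqrt{n'}$ proves (2). *Q.E.D.*

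Let $S_l$ be the average of $s$ over $I_l$. Put $t_n'=t_n+2\delta_n\log^4n$, so that $t_n'\sim t_n$. The definition of the sieve and Assumption 3.1(i) give

$$\|h-h^{(n)}\|_s=o(\epsilon_n),\qquad\|h-h^{(n)}\|_w=o(r_n). \tag{B.1}$$

**LEMMA B.2.** *Let $(P,h)\in\mathcal P_n$. With probability $1-O(n^{-2})$:*

*(1) $h^{(n)}\in\mathcal N\subset\Theta(t_n')$;*

*(2) $\max_{h'\in\mathcal N}|\hat\theta(h')-\theta(h')+\theta(\tilde h)|\ll\delta_n$;*

*(3) $|\hat y+\theta(\tilde h)-S_2|\ll\delta_n$.*

PROOF OF LEMMA B.2: Consider at most $\exp(CJ\log n)$ functions, bounded by $b$ and with $P$-variance at most $\varsigma^2$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$ all their averages over $I_1$ and $I_2$ are within

$$C(\varsigma\delta_n\log^{3/2}n+b\delta_n^2\log^3n)$$

of their means. Let $v$ range over a $1/4$-net of the unit sphere and $h'$ over $\mathcal H_n$. We apply the bound to three families:

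- (a) $v's$ and $v'p(\rho_{h'}-\rho_0)$, with $\varsigma\le C$ and $b\le C\sqrt J\log^2n$;
- (b) $v'p(\rho_{h'}-\rho_0)$ for near $h'$, with $\varsigma\ll1$ and $b\le C\sqrt J$;
- (c) $\{v'p(\psi+\rho_{h'}-\rho_0)\}^2$, with $\varsigma^2$ and $b$ at most $CJ\log^4n$.

We work on the event that these bounds hold and that $\max_i|\psi(Z_i)-\rho_0(Z_i)|\le n^{-3}$.

By Cauchy–Schwarz, $|E_P[p\rho_{h'}]-E[pm_{h'}]|\le Ct_n\log n$. Hence family (a) and Lemma B.1(1) give

$$\max_{h'\in\mathcal H_n}|\hat g_1(h')-E[pm_{h'}]|\le Ct_n\log n,\qquad|S_l-\theta(h)|\le C\delta_n\log^{3/2}n. \tag{B.2}$$

Family (b) and Lemma B.1(1) give, for $l=1,2$ and all near $h'\in\mathcal H_n$,

$$|V^{-1/2}\hat g_l(h')-\theta(h')+S_l|\ll\delta_n. \tag{B.3}$$

Since $|\hat g_1(\tilde h)|\le|\hat g_1(h^{(n)})|$ and $\|m_{h^{(n)}}\|_2\le Ct_n$, (B.2) yields $|E[pm_{h'}]|\le Ct_n\log n$ at $h'=\tilde h$.

The set $\mathcal H$ is compact, and so is $\{m_{h'}:h'\in\mathcal H\}$. The 1-Lipschitz functions $d_J$ therefore tend to zero uniformly on the latter set. From $\|m_{h'}\|_2\le C|E[pm_{h'}]|+d_J(m_{h'})$ and Assumption 3.1(ii), we get $\|\tilde h-h_0\|_w=o(1)$. Now (A.5) and Assumption 3.2(ii) give

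$$\|\tilde h-h_0\|_w\le Ct_n\log n+C\|\tilde h-h_0\|_w^{1+\kappa},$$

so $\tilde h$ is near.

Apply (B.3) to $\tilde h$ and $h^{(n)}$, and use the minimizing property of $\tilde h$ again. With (B.1), (B.2) and (A.5), this gives $\|\tilde h-h\|_w\le C\delta_n\log^{3/2}n$. Claim (1) follows.

The deviations in family (c) are $\ll1$. Changing $E_P$ to $E$ in their means costs $\ll1$, as in the proof of Lemma B.1(2). Since $\tilde h$ is near, it follows that $|\hat V-V|\ll1$, and hence $|\hat V^{-1/2}-V^{-1/2}|\ll1$. For $h'\in\mathcal N$, the vectors $\hat g_l(h')$ have norm $O(\delta_n\log^4n)$. Claims (2) and (3) now follow from (B.3). *Q.E.D.*

PROOF OF THEOREM 3.1(2): Put $\sigma=n_2^{-1/2}$ and $\sigma_1=\sigma\sqrt{1+2\alpha_n^2}$. By (A.3), there is a rule $\phi_0$ in (3.1), at noise level $\sigma_1$, whose risk on $\Theta(t_n')$ is at most some $R'=R_n+o(\epsilon_n^2)$. By Markov's inequality, its error is at most $b=\{R'/(1-\alpha_n)\}^{1/2}$ with probability at least $\alpha_n$.

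Using independent white noise, define the randomized rule

$$\phi(y)=\phi_0\big(\mathcal Uy+\sigma_1(I-\mathcal U\mathcal U^*)\mathbb W\big).$$

Let $y=\theta(h')+\sigma_1\xi$ with $h'\in\Theta(t_n')$. By (A.4) and (G1), the error of $\phi(y)$ is at most $b$ with probability at least $\alpha_n^2\exp(-r_n^2/\sigma_1^2)$. This exceeds $e^{-\nu}$ for $\nu=4r_n^2/\sigma^2$. Lemma 3.1 gives a rule $\phi^*$ with

$$\sup_{h'\in\Theta(t_n')}E\sup_{|e|\le2r_n}\|\phi^*(\theta(h')+\sigma\xi+e)-h'\|_s^2\le R_n+o(\epsilon_n^2).$$

Let $\mathcal E$ be the event in Lemma B.2(1)–(2), which depends only on $I_1$. The projection of $\phi^*(\,\cdot+\theta(\tilde h))$ on the convex hull of $\mathcal N$ is a competitor in (2.1). Therefore

$$\hat{\mathcal R}(\hat\phi)\le R_n+o(\epsilon_n^2)\quad\text{on }\mathcal E. \tag{B.4}$$

Couple $S_2$ with $\xi$ as in Lemma B.1(2), independently of $I_1$. Then $\hat y=\hat\theta(h^{(n)})+\sigma\xi+e$ on $\mathcal E$, where

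$$\begin{aligned}e={}&\{\hat y+\theta(\tilde h)-S_2\}+\{S_2-\theta(h)-\sigma\xi\}\\&+\{\theta(h)-\theta(h^{(n)})\}+\{\theta(h^{(n)})-\theta(\tilde h)-\hat\theta(h^{(n)})\}.\end{aligned}$$

By Lemmas B.1 and B.2 and by (B.1), $\Pr(\mathcal E,\ |e|>r_n)\ll1$.

We split $E_P\|\hat h_n-h^{(n)}\|_s^2$ over three events. Conditioning on $I_1$ and using (B.4), the event $\mathcal E\cap\{|e|\le r_n\}$ contributes at most $R_n+o(\epsilon_n^2)$. On the rest of $\mathcal E$, (A.1) bounds the loss by $C\epsilon_n^2\log^8n$, so the contribution is $o(\epsilon_n^2)$. The complement of $\mathcal E$ contributes $O(n^{-2})$. Finally, (B.1) lets us replace $h^{(n)}$ by $h$. *Q.E.D.*

PROOF OF COROLLARY 3.1: Enlarge $\mathcal H_n$ by a sieve for each $\mathcal H^i$, $i\le n$. This preserves the bound on $\log\#\mathcal H_n$. Keep $\sigma$ and $\sigma_1$ as above. Let $\hat{\mathcal R}_i(\phi,\sigma')$ be (2.1) with noise level $\sigma'$ and with the maximum taken over $\mathcal N\cap\mathcal H^i$. Indices for which this set is empty are dropped. Put $\hat R_i=\inf_\phi\hat{\mathcal R}_i(\phi,\sigma_1)$, and in Step 3 minimize

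$$\max_i\{\hat{\mathcal R}_i(\phi,\sigma)-\hat R_i\}. \tag{B.5}$$

On $\mathcal E$, the proof of (B.4), run at noise level $\sigma_1$, shows that $\max_i\hat R_i=O(\epsilon_n^2)$. For fixed $i$ with $h_0\in\mathcal H^i$, it also bounds $\hat R_i$ by the benchmark for $\mathcal H^i$ plus $o(\epsilon_n^2)$.

Condition on $I_1$. Consider the rule that picks $i$ uniformly and applies an $n^{-2}$-optimal rule for $\hat R_i$ to $y-\theta(\tilde h)$. Let $y=\theta(h')+\sigma_1\xi$ with $h'\in\mathcal N\cap\mathcal H^i$. The squared error of this rule is at most $(\hat R_i+n^{-2})/(1-\alpha_n)$ with probability at least $\alpha_n/n\ge e^{-\nu}$. Lemma 3.1, followed by the same shift and projection as before, shows that the infimum of (B.5) is at most $o(\epsilon_n^2)$. The rest of the preceding proof is unchanged. *Q.E.D.*

## C Lower Bound

PROOF OF THEOREM 3.1(1): Put $\nu_n=nr_n^2=k_n/(\log\log n)^2$. All the bounds below are uniform over $h\in\Theta(t_n)$. We write $\theta=\theta(h)$, so that $|\theta|\le Ct_n$.

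*Step 1: a submodel.* Uniformly in $X$, we have $|m_h|\ll1$ and $|E[\rho_h\psi'\mid X]-\Sigma|\ll1$. Define

$$\lambda_h=E[\rho_h\psi'\mid X]^{-1}m_h,\qquad\ell_h=1-\lambda_h'\psi,\qquad dP_h=\ell_h\,dP_0.$$

Then $E[\ell_h\mid X]=1$ and $E[\rho_h\ell_h\mid X]=0$. Moreover $\|\ell_h-1\|_\infty\ll1$ and $\|\ell_h-1\|_2\le Ct_n$. Thus $(P_h,h)\in\mathcal P_n$.

We have $\|\lambda_h-\Sigma^{-1}m_h\|_2\ll\delta_n$. With Assumption 3.2(ii) and (A.4), this gives $\|\lambda_h-p'V^{-1/2}\theta\|_2\le Cr_n$. Hence

$$\|\ell_h-1-\theta's\|_2\le Cr_n. \tag{C.1}$$

*Step 2: its likelihood.* Let $\Lambda(\vartheta)=\log E\exp(\vartheta's)$. For $|\vartheta|\le Ct_n$ we have $\|\vartheta's\|_\infty\ll1$. Since $Es=0$ and $|E[ss']-I|=O(n^{-3})$, Taylor expansion gives

$$\big|\Lambda(\vartheta)-\tfrac12|\vartheta|^2\big|\ll\delta_n^2,\qquad\big\|e^{\vartheta's-\Lambda(\vartheta)}-1-\vartheta's\big\|_2\ll\delta_n. \tag{C.2}$$

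The density $\ell^*=\exp\{\theta's-\Lambda(\theta)\}$ is at least $1/2$. By (C.1) and (C.2),

$$E_{P_h}[\ell_h/\ell^*]=1+E[(\ell_h-\ell^*)^2/\ell^*]\le1+Cr_n^2.$$

Let $\mathbf z$ denote the full sample and $S=S(\mathbf z)$ its average of $s$. Apply Markov's inequality to $\prod_i(\ell_h/\ell^*)(Z_i)$. With $P_h^n$-probability at least $1-e^{-\nu_n}$,

$$\log\frac{dP_h^n}{dP_0^n}(\mathbf z)\le n\theta'S-\frac n2|\theta|^2+C\nu_n. \tag{C.3}$$

*Step 3: simulating a sample from a Gaussian vector.* Put $\beta=n^{-1/2}\log^{-M-1}n$ and $\sigma_1^2=n^{-1}+\beta^2$. Let $\varphi_\sigma$ be the $N(0,\sigma^2I_J)$ density, and let $f_0$ be the density of $S+\beta w$ under $P_0^n$. Define the Markov kernel

$$\mathsf K(d\mathbf z\mid y)=\frac{\varphi_\beta(y-S(\mathbf z))}{f_0(y)}\,P_0^n(d\mathbf z),$$

which does not depend on $h$. We claim that, for every measurable set $A$ of samples,

$$P_h^n(A)\ge\alpha_n\quad\Longrightarrow\quad\int\mathsf K(A\mid y)\,\varphi_{\sigma_1}(y-\theta)\,dy\ge e^{-C\nu_n}. \tag{C.4}$$

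Draw $\mathbf z$ from $P_h^n$. By Lemma B.1(2), we can write $S=\theta+n^{-1/2}\xi+e$, where $|e|\le e_n\equiv\delta_n\log^{-M-2}n$ outside an event of probability $\ll1$. With an independent $w$, put $y=\theta+n^{-1/2}\xi+\beta w$. Then $y\sim N(\theta,\sigma_1^2I)$. Let

$$\mathcal L(y)=\log\frac{\varphi_{\sigma_1}(y-\theta)}{\varphi_{\sigma_1}(y)}=\frac{\theta'y-|\theta|^2/2}{\sigma_1^2}.$$

The difference $n\theta'S-n|\theta|^2/2-\mathcal L(y)$ is the sum of three terms: $n\theta'e$, $(n-\sigma_1^{-2})|\theta|^2/2$, and a centered normal variable with variance $O(nt_n^2)$. When $|e|\le e_n$, the first two are $O(k_n/\log^2n)$. The third exceeds $\nu_n$ with probability $\ll1$. By (C.3), outside an event of probability $\ll1$,

$$\frac{dP_h^n}{dP_0^n}(\mathbf z)\le\exp\{\mathcal L(y)+C\nu_n\}. \tag{C.5}$$

Next, by (C.2),

$$E\frac{f_0(y)}{\varphi_{\sigma_1}(y)}=\int f_0e^{\mathcal L}=\exp\Big\{n\Lambda\Big(\frac{\theta}{n\sigma_1^2}\Big)+\frac{\beta^2|\theta|^2}{2\sigma_1^4}-\frac{|\theta|^2}{2\sigma_1^2}\Big\}=e^{o(\nu_n)},$$

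because the quadratic terms cancel. Hence, outside an event of probability $\ll1$,

$$f_0(y)\le e^{\nu_n}\varphi_{\sigma_1}(y). \tag{C.6}$$

Let $A^*$ be the set of pairs $(\mathbf z,y)$ with $\mathbf z\in A$ that satisfy (C.5) and (C.6). We have shown that $\Pr((\mathbf z,y)\in A^*,\ |e|\le e_n)\ge\alpha_n/2$. Since $y=S-e+\beta w$, we can apply (G1) given $(\mathbf z,\xi)$ and then Jensen's inequality. This gives

$$\Pr\big((\mathbf z,S+\beta w)\in A^*\big)\ge(\alpha_n/2)^2\exp(-e_n^2/\beta^2)\ge e^{-\nu_n}.$$

On $A^*$, the inequalities (C.5) and (C.6) give

$$P_h^n(d\mathbf z)\,\varphi_\beta(y-S(\mathbf z))\,dy\le e^{C\nu_n}\,\mathsf K(d\mathbf z\mid y)\,\varphi_{\sigma_1}(y-\theta)\,dy.$$

The left side is the law of $(\mathbf z,S+\beta w)$. Integration over $A^*$ proves (C.4).

*Step 4: amplification.* Let an estimator $\bar h$ have maximal risk $R'$ over $\mathcal P_n$. We may assume that it is nonrandomized, and that $R'\le R_n=O(\epsilon_n^2)$. Put $b=\{R'/(1-\alpha_n)\}^{1/2}$. By Markov's inequality, $A=\{\|\bar h-h\|_s\le b\}$ has $P_h^n(A)\ge\alpha_n$.

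Let $\phi(y)=\bar h(\mathbf z)$ with $\mathbf z\sim\mathsf K(\cdot\mid y)$. By (C.4), Lemma 3.1 applies for all $h\in\Theta(t_n)$, with $\alpha=\alpha_n$, $\sigma=\sigma_1/\sqrt{1+2\alpha_n^2}$ and $\nu$ a large fixed multiple of $\nu_n$. In (3.1), $\mathcal U^*\mathbb Y$ has the law of $\theta(h)+\sigma\xi$. The rule $\phi^*(\mathcal U^*\mathbb Y)$ therefore shows that

$$R(\sigma,t_n)\le R'+o(\epsilon_n^2),$$

with a remainder that does not depend on $\bar h$. Since $\sigma\sqrt n\to1$, (A.3) gives $R_n\le R'+o(\epsilon_n^2)$. *Q.E.D.*

## D Optimal Constants and Applications

Put $l_n=\lceil k_n/\log\log n\rceil$, so that $l_n=o(k_n)$ and $l_n^{-\gamma-a}=o(t_n)$.

PROOF OF THEOREM 4.1: If $\|u\|_{(\gamma)}\le2L$ and $\|u\|_w\le t_n$, then for every $K$,

$$\Big|\sum_jj^{2\gamma}h_{0j}u_j\Big|\le\|\Pi_Kh_0\|_{(2\gamma+a)}\,t_n+2L\|h_0-\Pi_Kh_0\|_{(\gamma)}.$$

The left side thus tends to zero uniformly. For each fixed $\eta\in(0,1/2)$ and large $n$, it follows that

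$$\{\|u\|_{(\gamma)}^2\le(1-\eta)L_0^2,\ \|u\|_w\le t_n\}\subset\Theta(t_n)-h_0\subset\{\|u\|_{(\gamma)}^2\le(1+\eta)L_0^2\}. \tag{D.1}$$

The second inclusion gives $R_n\le(1+o(1))R_n^{\rm lin}$.

Let $\mathcal Q$ be the set of covariance operators with $\sum_jj^{2\gamma}Q_{jj}\le L_0^2$. It is convex and compact in trace norm. The Bayes risk in (3.1), with $\sigma=n^{-1/2}$ and prior $u=h-h_0\sim N(0,Q)$, is

$$\mathcal B(Q)=\inf_B\big\{\operatorname{tr}[(I-BG)Q(I-BG)^*]+n^{-1}\|B\|_{HS}^2\big\}.$$

In particular $\mathcal B(cQ)\ge c\mathcal B(Q)$ for $c\in[0,1]$. The expression in braces is continuous, convex in $B$ and affine in $Q$. The minimax theorem gives $R_n^{\rm lin}=\max_{Q\in\mathcal Q}\mathcal B(Q)$.

Take $Q$ to be a small multiple of $k_n^{-2\gamma-1}$ times the projection on the coordinates in $(k_n,2k_n]$. Assumption 3.2(i) then shows that $R_n^{\rm lin}\ge\epsilon_n^2/C$. The matching upper bound follows from (A.2).

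Now let $Q$ be a maximizer and $u\sim N(0,Q)$. Let $F$ consist of $u_1,\dots,u_{l_n}$ and the leading $l_n$ principal components of $(j^\gamma u_j)_j$. Put $Q_1=\operatorname{Var}(u\mid F)$. Then $\mathcal B(Q)-\mathcal B(Q_1)$ is the trace of

$$\operatorname{Var}(u\mid\mathbb Y)-\operatorname{Var}(u\mid\mathbb Y,F).$$

This operator is positive semidefinite, has rank at most $2l_n$, and is dominated by $\operatorname{Var}(u\mid\mathbb Y)\preceq Q$. By (A.2), $\Pi_K\operatorname{Var}(u\mid\mathbb Y)\Pi_K\preceq n^{-1}B_KB_K^*$. Splitting the trace at $K\asymp(n/l_n)^{1/(2\gamma+2a)}$ gives

$$\mathcal B(Q)-\mathcal B(Q_1)\le Cl_nK^{2a}/n+L_0^2K^{-2\gamma}=O\big((l_n/n)^{\gamma/(\gamma+a)}\big)=o(\epsilon_n^2). \tag{D.2}$$

Next take the prior $u\sim N(0,(1-2\eta)Q_1)$. Its first $l_n$ coordinates vanish. The covariance of $(j^\gamma u_j)_j$ has trace at most $(1-2\eta)L_0^2$ and norm at most $L_0^2/l_n$. By Chebyshev's inequality, $\|u\|_{(\gamma)}^2\le(1-\eta)L_0^2$ outside an event of probability at most $2/(\eta^2l_n)$. In that case $\|u\|_w\le L_0l_n^{-\gamma-a}\le t_n$, so $h_0+u\in\Theta(t_n)$ by (D.1).

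In the definition of $R_n$ we may restrict attention to rules with values in $\Theta(t_n)$. By (A.1), these are within $C\epsilon_n\log^Mn$ of $h_0$. Also $E\|u\|_s^4\le3L_0^4l_n^{-4\gamma}$. By Cauchy–Schwarz, the exceptional event contributes $o(\epsilon_n^2)$ to the average risk of such a rule. Together with (D.2), this gives

$$R_n\ge(1-2\eta)\mathcal B(Q_1)-o(\epsilon_n^2)\ge(1-2\eta)R_n^{\rm lin}-o(\epsilon_n^2).$$

Let $\eta\downarrow0$. *Q.E.D.*

PROOF OF COROLLARY 4.1: Define $N$ by

$$\frac vnN^D\int_0^1x^{2a+\gamma}(1-x^\gamma)\,dx=L_0^2.$$

Evaluating the integrals shows that the right side of (4.1) equals

$$R^*=\frac vnN^{2a+1}\int_0^1x^{2a}(1-x^\gamma)\,dx.$$

For the upper bound, choose $\omega_j\in L^2_X$ with $\langle\omega_j,Gu\rangle=u_j$ and $\|\omega_j\|_2^2=v_j$. Use Pinsker's weights:

$$Bf=\sum_j\big(1-(j/N)^\gamma\big)_+\langle\omega_j,f\rangle q_j.$$

This gives

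$$R_n^{\rm lin}\le L_0^2N^{-2\gamma}+\frac1n\sum_jv_j\big(1-(j/N)^\gamma\big)_+^2\sim R^*.$$

For the lower bound, let $1/\eta$ be an integer and divide $(\eta N,N]$ into blocks of length $\eta N$. For a block $A$ with right endpoint $x_AN$, let $\mathcal I_A$ be the Gram matrix of $\{Gq_j:j\in A\}$. We have $(\mathcal I_A^{-1})_{jj}\le v_j$. We also have $(\mathcal I_A^{-1})_{jj}\ge v_j(l)$ when $j$ is more than $l$ from the ends of $A$. Assumption 4.2 therefore gives $\operatorname{tr}\mathcal I_A^{-1}\sim v\sum_{j\in A}j^{2a}$.

Let $Q$ be block diagonal with blocks $(x_A^{-\gamma}-1)(n\mathcal I_A)^{-1}$. Revealing all the coordinates outside a block can only reduce the Bayes risk for that block. Hence

$$\mathcal B(Q)\ge\frac1n\sum_A(1-x_A^\gamma)\operatorname{tr}\mathcal I_A^{-1},\qquad\sum_jj^{2\gamma}Q_{jj}\le\frac{N^{2\gamma}}n\sum_Ax_A^\gamma(1-x_A^\gamma)\operatorname{tr}\mathcal I_A^{-1}.$$

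Let $n\to\infty$ and then $\eta\downarrow0$. The two right sides, divided by $R^*$ and $L_0^2$ respectively, tend to one. Multiplying $Q$ by a factor tending to one puts it in $\mathcal Q$. Thus $R_n^{\rm lin}\sim R^*$, and Theorem 4.1 completes the proof. *Q.E.D.*

PROOF OF COROLLARY 4.2: The experiment (3.1) reduces to independent observations $N(h_j,\sigma_j^2)$, with $\sigma_j^2=(n\|Gq_j\|_2^2)^{-1}$. The minimax risk over a product of intervals is the sum of the coordinate minimax risks (Donoho, Liu and MacGibbon, 1990).

The set $\Theta(t_n)$ contains every $h\in\mathcal H$ that agrees with $h_0$ in the first $l_n$ coordinates. Thus $R_n$ differs from $\sum_j\sigma_j^2\Psi(Lj^{-\gamma-1/2}/\sigma_j)$ by at most $\sum_{j\le l_n}\sigma_j^2=o(\epsilon_n^2)$. The function $\Psi$ is continuous and satisfies $\Psi(t)\le\min(1,t^2)$. Substituting $j=k_nx$ and using dominated convergence gives the result. *Q.E.D.*

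PROOF OF PROPOSITION 5.1: In case (1), $m_h=T(h-h_0)$, so Assumption 3.2(ii) holds and $h\mapsto m_h$ is continuous. The increments of the residual are bounded. Condition 5.1(i) gives $E[|\rho_h-\rho_{h_0}|^2\mid X]\le C\|h-h_0\|_s^2$.

In case (2), $\rho$ is bounded and $\Sigma=\tau(1-\tau)$. The two density bounds give

$$E[|\rho_h-\rho_{h'}|^2\mid X]\le CE[|h(Y_2)-h'(Y_2)|\mid X]\le C\|h-h'\|_s.$$

This yields Assumption 3.3 and the continuity of $h\mapsto m_h$. The Lipschitz condition and (A.1) give

$$|m_h-T(h-h_0)|\le C\|h-h_0\|_s^2\le C\|h-h_0\|_w^{2\gamma/(\gamma+a)}.$$

Hence Assumption 3.2(ii) holds with $\kappa=(\gamma-a)/(\gamma+a)$. *Q.E.D.*

PROOF OF PROPOSITION 5.2: The operator $T$ is multiplication by $f$ followed by a convolution, so

$$\|Tu\|_2^2=\sum_i\mu_i^2\langle fu,q_i\rangle^2.$$

Let $g\ne0$ be smooth and periodic. The entries $\langle gq_j,q_i\rangle$ decay faster than any power of $1+|i-j|$, and $\max(i/j,j/i)\le1+|i-j|$. By the Schur test, multiplication by $g$ is bounded in every norm $\|\cdot\|_{(b)}$.

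Applying this to $f$ and $1/f$ proves Assumption 3.2(i). It also gives $\sup_{h\in\mathcal H}\|T(h-h_0)\|_{(\gamma+a)}<\infty$, so Assumption 3.4 holds for the trigonometric instruments. Thus Proposition 5.1(2) applies.

Since $\|gq_j\|_s^2\to\int g^2$, the same decay and dominated convergence give

$$\sum_i\mu_i^{\pm2}\langle gq_j,q_i\rangle^2\sim\mu_j^{\pm2}\int g^2\qquad(j\to\infty). \tag{D.3}$$

Because $u_j=\langle fu,q_j/f\rangle$, it follows that

$$v_j=\tau(1-\tau)\sum_i\mu_i^{-2}\langle q_j/f,q_i\rangle^2\sim\tau(1-\tau)\mu_j^{-2}\int f^{-2}.$$

If $g$ is a trigonometric polynomial, then $u=gq_j$ is admissible in the definition of $v_j(l)$ for all $j$, once $l$ is large. By (D.3),

$$\liminf_j\mu_j^2v_j(l)\ge\tau(1-\tau)\frac{(\int g)^2}{\int f^2g^2}.$$

As $g\to f^{-2}$ uniformly, the right side tends to $\tau(1-\tau)\int f^{-2}$. Assumption 4.2 therefore holds with the stated $v$. Theorem 3.1 and Corollary 4.1 complete the proof. *Q.E.D.*
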